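# Linear programming computability of rank-dependent criteria for portfolio selection

Claude

*Autonomous unpublished manuscript*

With equally probable scenarios, every risk averse criterion of Yaari's dual theory is an ordered weighted average and has a small linear programming (LP) model. With unequal probabilities the criterion is defined by a continuous concave weighting function $g$, and polynomial models have been known only for special functions. This paper shows that the size of an exact model is governed by the analytic continuation of $g$. If $g$ is piecewise rational, then $O(m^2)$ variables and constraints suffice for $m$ scenarios with arbitrary probabilities. If $g$ is a quotient of exponential polynomials, with positive denominator and $g''<0$ on $[0,1]$, then $O(m^3)$ suffice. Conversely, for $m\geqslant17$ some probabilities force more than $2^{m/2}/(4\sqrt m)$ inequalities, unless $g$ is locally, on a dense open set, the restriction of a function meromorphic in the whole plane. For semialgebraic $g$ this gives a complete dichotomy between size $O(m^2)$ and exponential size. The Wang and proportional hazard transforms need exponential size for almost all probabilities. Corresponding results hold for second degree stochastic dominance over a fixed benchmark. The lower bounds allow arbitrary real coefficients, but concern exact models only.

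Keywords: portfolio selection, linear programming, ordered weighted averaging, stochastic dominance, extended formulations

## 1. Introduction

An investor divides a capital among $n$ securities and holds them for one period. The rates of return are described by scenarios $i\in I=\{1,\dots,m\}$ with positive probabilities $p_i$. A portfolio $\mathbf x$ from a polyhedron $Q$ yields the vector of outcomes $\mathbf y=\mathbf R\mathbf x$, where $\mathbf R$ is the $m\times n$ matrix of returns. If the investor's criterion can be described by a moderate number of linear constraints, then portfolio selection is a linear programming (LP) problem. The search for such *LP computable* criteria has guided a long line of research (see Mansini et al. [14]).

For equal probabilities, Ogryczak [16] proved that the portfolios efficient under second degree stochastic dominance are exactly the maximizers of ordered weighted averages with positive, strictly decreasing weights. His LP model has $m!$ constraints. The formulation of Goemans [9] reduces the size to $O(m\log m)$ for any such weights.

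Scenario reduction, importance sampling and the discounting of old data all produce unequal probabilities. The ordered average is then replaced by the criterion of Yaari [23], known in finance as a spectral risk measure (Acerbi [1]). It is defined by a concave weighting function $g$ applied to cumulative probabilities. The value of $g$ may now matter at $2^m$ different points.

To our knowledge, polynomial LP models have been found only case by case.

- Piecewise linear functions give combinations of conditional values at risk (Rockafellar and Uryasev [18], Ogryczak and Śliwiński [17]).
- A quadratic function gives Gini's mean difference (Yitzhaki [25]) and Wolsey's formulation of the completion time polytope (see [12]).
- Quadratic-size formulations from queueing theory (Bertsimas et al. [4]) and from auction theory (Alaei et al. [2]) cover a linear fractional function and an exponential function, respectively.
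- The extended Gini measure of integer order $\nu$ (Yitzhaki [26]) is an expected minimum of $\nu$ draws, which gives a model of size $O(m^\nu)$.

Other criteria, such as the tail Gini measure, have been approximated (Mansini et al. [13]). We know of no superpolynomial lower bound for any classical weighting function.

In this paper we ask which weighting functions are LP computable for all probabilities. We give one construction, of size $O(m^2)$, for every piecewise rational function. A second construction, of size $O(m^3)$, covers quotients of exponential polynomials with positive denominator and $g''<0$ on $[0,1]$. In the opposite direction, we prove that models of subexponential size force $g$ to be analytic on a dense open set, with every analytic piece extending to a meromorphic function on the whole plane. The first and the last result together settle the question for all semialgebraic functions. For transcendental functions a gap remains, although the classical examples are decided.

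The lower bound uses the dimension argument of Shoup and Smolensky [20]. Related counts of parameters were applied to polygons by Fiorini et al. [8] and to 0/1 polytopes by Rothvoß [19]. We use the argument to turn a small LP model into a functional equation for $g$. That equation is then treated by the regularity method described by Járai [11], and by Weierstrass's device of continuing a function through its addition formula.

Section 2 defines the criteria and their LP models. Sections 3 and 4 contain the two constructions, and section 5 the lower bound. In section 6 we derive the dichotomy and apply the results to classical risk measures.

## 2. The model

A *weighting function* is a continuous concave function $g:[0,1]\to\mathbb R$ with $g(0)=0$. We need neither monotonicity nor normalization. For $S\subseteq I$ we write $p(S)=\sum_{i\in S}p_i$, and similarly for other vectors. Constants in $O(\cdot)$ may depend on $g$, but never on $m$ or $\mathbf p$.

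For an ordering $\pi$ of $I$, let $s_i$ be the total probability of the scenarios that precede $i$, and put

$$v^\pi_i=g(s_i+p_i)-g(s_i).$$

The criterion is $V(\mathbf y)=\sum_i v_i^\pi y_i$, where $\pi$ arranges the outcomes from the worst to the best. The set function $g(p(S))$ is submodular. By the theorem of Edmonds [7], the polytope

$$B=\{\mathbf v:\ v(I)=g(1),\ \ v(S)\leqslant g(p(S))\ \text{ for all } S\subseteq I\} \tag{1}$$

is the convex hull of the vectors $\mathbf v^\pi$, and

$$V(\mathbf y)=\min\{\mathbf v^{\mathrm T}\mathbf y:\ \mathbf v\in B\}. \tag{2}$$

A *formulation* of a set is a finite system of linear equations and inequalities, possibly with auxiliary variables, whose solutions project onto that set. An *LP model* of $V$ is a formulation of $\{(\mathbf y,z):z\leqslant V(\mathbf y)\}$. Adding the constraints $\mathbf y=\mathbf R\mathbf x$ and $\mathbf x\in Q$ and maximizing $z$ solves the portfolio selection problem. The coefficients may be arbitrary real numbers depending on $g$ and $\mathbf p$.

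The *size* of a system is its number of variables and constraints. Our upper bounds refer to size. Our lower bounds hold even if only the inequalities are counted.

The polytope $B$ also describes dominance constraints (Dentcheva and Ruszczyński [6]). Consider a benchmark distribution with finite mean and quantile function $q$. Let $\Lambda(t)=\int_0^tq$ be its absolute Lorenz curve. Then $g=-\Lambda$ is a weighting function. Denote by $Y$ the set of outcome vectors that weakly dominate the benchmark in the second degree, that is, whose absolute Lorenz curve is nowhere below $\Lambda$.

**Proposition 1.** A formulation of $B$ with $r$ inequalities yields an LP model of $V$ with $r+1$ inequalities and with size of the same order. For $g=-\Lambda$, a formulation of $B$ yields one of $Y$ by adding $O(m)$ variables and constraints, and a formulation of $Y$ yields one of $B$ without adding inequalities.

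*Proof.* Write (2) as a linear program over the formulation and take its dual. The dual constraints, together with the condition that $z$ not exceed the dual objective, form the required model.

The Lorenz curve of $\mathbf y$ is piecewise linear and $\Lambda$ is convex, so it suffices to compare them at the breakpoints. These are points $(p(S),\sum_{i\in S}p_iy_i)$, and all other points of this form lie on or above the curve. Hence $\mathbf y\in Y$ if and only if $v_i=-p_iy_i$ satisfies all the inequalities in (1). By [7], this means that $\mathbf v$ is bounded above, coordinatewise, by a point of $B$. Conversely, $B$ is obtained by imposing the equation $v(I)=g(1)$. $\square$

## 3. Rational weighting functions

We will certify the inequality of a set $S$ in (1) by nonnegative multipliers attached to pairs of scenarios. The multipliers are allowed to be functions of $t=p(S)$. Divided differences show which functions are needed.

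Let $[\alpha,\beta]\subseteq[0,1]$ be an interval on which the restriction of $g$ is smooth. For $s,t$ in this interval put $g[s,t]=(g(t)-g(s))/(t-s)$ and $g[s,s]=g'(s)$, with derivatives at the ends taken from inside. By concavity, the following functions of $t\in[\alpha,\beta]$ are nonnegative:

$$1,\qquad g'(\alpha)-g[\alpha,t],\qquad g[\beta,t]-g'(\beta),\qquad g[s,t]-g[s',t]\quad(\alpha\leqslant s\leqslant s'\leqslant\beta). \tag{3}$$

We call $[\alpha,\beta]$ a *window of order* $k$ if all the functions (3) belong to a convex cone $K$ generated by $k$ nonnegative functions on $[\alpha,\beta]$.

For a window, introduce unknown functions $W_{ij},C_i,U_i,L_i\in K$ (for $i,j\in I$, $i\neq j$) and an unknown function $E$ in the linear span of $K$. We require the following identities in $t\in[\alpha,\beta]$:

$$W_{ij}+W_{ji}=p_jC_i+p_iC_j\quad\text{for } i<j, \tag{4}$$

$$\sum_{j\neq i}W_{ij}-(t-p_i)C_i+U_i-L_i=p_iE-v_i\quad\text{for } i\in I, \tag{5}$$

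$$tE+\sum_{i\in I}L_i=g(t). \tag{6}$$

Each unknown function is represented by $k$ coefficients. Each identity takes place in a fixed space of dimension at most $2k+1$, spanned by $K$, $tK$ and $g$. Thus (4)–(6) is a linear system of size $O(km^2)$, with an absolute constant.

**Proposition 2.** Suppose that finitely many windows cover $[0,1]$. Then $\mathbf v\in B$ if and only if $v(I)=g(1)$ and the system (4)–(6) is solvable for each of the windows.

*Proof.* Let the systems be solvable, and let $S\subseteq I$. Take a window containing $t=p(S)$ and evaluate all functions at this point. By (4),

$$\sum_{i\in S}\ \sum_{j\in S\setminus\{i\}}W_{ij}=\sum_{i\in S}(t-p_i)C_i .$$

Summing (5) over $i\in S$ and using (6), we therefore obtain

$$g(p(S))-v(S)=\sum_{i\in S}\sum_{j\notin S}W_{ij}+\sum_{i\in S}U_i+\sum_{i\notin S}L_i\geqslant0 .$$

Hence $\mathbf v\in B$.

For the converse, by convexity it suffices to treat $\mathbf v=\mathbf v^\pi$. Fix a window. For $s\in[0,1]$ let $\bar s$ be the point of $[\alpha,\beta]$ nearest to $s$. Define two functions of $t$:

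$$d(s)=g[\bar s,t],\qquad \delta(s)=g(t)+(s-t)d(s)-g(s).$$

Then $\delta(s)=(s-\bar s)g[\bar s,t]+g(\bar s)-g(s)$. In particular, $\delta(s)=0$ for $s\in[\alpha,\beta]$. Write $s_i'=s_i+p_i$ and put

$$E=d(0),\qquad C_i=d(s_i)-d(s_i'),$$

$$U_i=\delta(\max\{s_i',\beta\})-\delta(\max\{s_i,\beta\}),\qquad L_i=\delta(\min\{s_i,\alpha\})-\delta(\min\{s_i',\alpha\}).$$

Let $W_{ij}=p_jC_i+p_iC_j$ if $j$ precedes $i$, and $W_{ij}=0$ otherwise.

By (3), the functions $C_i$ and $W_{ij}$ belong to $K$, and $E$ belongs to its span. For $\beta\leqslant a\leqslant b$ we have

$$\delta(b)-\delta(a)=(b-a)\bigl(g[\beta,t]-g'(\beta)\bigr)+\bigl((b-a)g'(\beta)-g(b)+g(a)\bigr).$$

The last bracket is a nonnegative constant by concavity. Hence $U_i\in K$, and symmetrically $L_i\in K$.

Identity (4) is immediate. The sum of the $L_i$ telescopes to $\delta(0)=g(t)-tE$, which is (6). Another telescoping sum gives $\sum_{j\ne i}W_{ij}=s_iC_i+p_i(E-d(s_i))$. Consequently,

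$$\begin{aligned}\sum_{j\neq i}W_{ij}-(t-p_i)C_i&=p_iE+(s_i-t)d(s_i)-(s_i'-t)d(s_i')\\&=p_iE-v_i-\bigl(\delta(s_i')-\delta(s_i)\bigr).\end{aligned}$$

Since $U_i-L_i=\delta(s_i')-\delta(s_i)$, this is (5). $\square$

It remains to find windows. We call $g$ *piecewise rational* if $[0,1]$ splits into finitely many intervals on each of which $g$ is a quotient of polynomials. Kinks, affine pieces and zeros of $g''$ are all allowed.

**Proposition 3.** If $g$ is piecewise rational, then $[0,1]$ is covered by finitely many windows of finite order.

*Proof.* By compactness and reflection, it suffices to show that every point $\alpha<1$ is the left end of a window. Shift the variable so that $\alpha=0$. Near $0$ on the right, $g=N/D$ for polynomials $N,D$. As $g$ is bounded, we may take $D(0)=1$.

The first three functions in (3) can simply be included among the generators. For the others, note that

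$$g[s,t]-g[s',t]=\int_s^{s'}\kappa(u,t)\,du,\qquad \kappa(s,t)=\frac{g(s)+g'(s)(t-s)-g(t)}{(t-s)^2}.$$

A finitely generated cone is closed. So it is enough to place all the functions $\kappa(s,\cdot)$ in one such cone.

If the piece is affine, then $\kappa=0$. Otherwise the first nonaffine term of the Taylor series of $g$ is $-bt^{l+2}$ for some $l\geqslant0$, and $b>0$ by concavity. The function $M(s,t)=D(s)^2D(t)\kappa(s,t)$ is a polynomial. Its homogeneous part of lowest degree is

$$b\sum_{a=0}^{l}(a+1)s^at^{l-a}.$$

Every monomial of higher degree is divisible by one of these monomials. Hence

$$M(s,t)=\sum_{a=0}^{l}s^at^{l-a}M_a(s,t),\qquad M_a(s,t)=\sum_{j=0}^{e}\mu_{aj}(s)t^j,$$

with polynomials $\mu_{aj}$ such that $\mu_{a0}(0)>0$.

Choose $\beta>0$ within the piece so small that, for all $s\in[0,\beta]$ and all $a$,

$$D(s)>0,\qquad \mu_{a0}(s)\geqslant\sum_{j\geqslant1}|\mu_{aj}(s)|\beta^j .$$

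Then $M_a(s,\cdot)$ is a nonnegative combination of the functions $t^j$ and $\beta^j-t^j$, for $0\leqslant j\leqslant e$. Thus $\kappa(s,\cdot)$ lies in the cone generated by $t^{a+j}/D(t)$ and $t^a(\beta^j-t^j)/D(t)$, with $0\leqslant a\leqslant l$ and $0\leqslant j\leqslant e$. These functions are nonnegative on $[0,\beta]$. $\square$

The windows and their cones do not depend on the probabilities. Propositions 1–3 therefore give our first main result.

**Theorem 1.** If a weighting function is piecewise rational, then for all $m$ and all probabilities the criterion $V$ has an LP model of size $O(m^2)$.

The generators are often evident. Suppose that on $[\alpha,\beta]$ the function $g$ is an affine function minus a nonnegative combination of the powers $(\beta-t)^j$ with $2\leqslant j\leqslant\nu$. The divided difference of $-(\beta-t)^j$ is

$$\sum_{a+b=j-1}(\beta-s)^a(\beta-t)^b, \tag{7}$$

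and its coefficients with respect to the powers of $\beta-t$ are nonincreasing in $s$. So $[\alpha,\beta]$ is a window of order at most $\nu+2$. In particular, the extended Gini function $1-(1-t)^\nu$ of integer order has a model of size $O(\nu m^2)$, with an absolute constant.

## 4. Exponential weighting functions

Some transcendental functions are LP computable as well. For these we factorize the slacks

$$F_g(\pi,S)=g(p(S))-v^\pi(S).$$

The *nonnegative rank* of a matrix is the least number of nonnegative matrices of rank one that add up to it. By the theorem of Yannakakis [24], if $F_g$ has nonnegative rank $r$, then $B$ has a formulation of size $O(r+m)$.

We start with an identity that processes the scenarios in a fixed order, in the spirit of [2]. For a set function $f$ put $\Delta_jf(T)=f(T\cup\{j\})-f(T)$. Call a pair of scenarios *inverted* if the one that comes first in $\pi$ is outside $S$ and the other is in $S$. For indices $j<l$ put

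$$X_{jl}=\{i<l:\ i\text{ precedes }j\text{ in }\pi\},\qquad T_{jl}=X_{jl}\cup\{i\in S:\ i>l\}.$$

**Proposition 4.** Let $f$ be any set function on $I$, and let $v_i$ be the increment of $f$ at $i$ along the ordering $\pi$. Then

$$f(S)-f(\emptyset)-v(S)=-\sum_{j<l\ \text{inverted}}\Delta_j\Delta_lf(T_{jl}). \tag{8}$$

*Proof.* We use induction on $m$; the case $m=1$ is trivial. On subsets of $\{1,\dots,m-1\}$ define $f'(T)=f(T)$ and $f''(T)=f(T\cup\{m\})$. Let $\mathbf v'$ and $\mathbf v''$ be their increments along the induced ordering. Then

$$v_j''-v_j'=\Delta_j\Delta_mf(X_{jm})=:c_j .$$

We have $v_j=v_j'$ if $j$ precedes $m$, and $v_j=v_j''$ otherwise. Moreover, $v_m$ equals $f(\{m\})-f(\emptyset)$ plus the sum of $c_j$ over all $j$ preceding $m$.

If $m\notin S$, the left side of (8) equals the same expression for $f'$, minus the sum of $c_j$ over those $j\in S$ that follow $m$. If $m\in S$, it equals the same expression for $f''$ and $S\setminus\{m\}$, minus the sum of $c_j$ over those $j\notin S$ that precede $m$. In both cases the subtracted terms are those of the inverted pairs containing $m$. The induction hypothesis supplies the other terms. $\square$

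An *exponential polynomial* is a real valued finite linear combination of functions $t^ae^{\lambda t}$, with integers $a\geqslant0$ and complex $\lambda$. In the next proof a small term of unknown sign is absorbed by a positive one, an idea also used by Hrubeš [10].

**Theorem 2.** Let the weighting function be $g=N/D$, where $N$ and $D$ are exponential polynomials, and let $D>0$ and $g''<0$ on $[0,1]$. Then for all $m$ and all probabilities $V$ has an LP model of size $O(m^3)$. If $D$ is constant, size $O(m^2)$ suffices.

*Proof.* Call a matrix indexed by $(\pi,S)$ *simple* if its entries have the form $\varphi(\pi)^{\mathrm T}\psi(S)$, where the dimensions and norms of the vectors are bounded in terms of $g$ alone. Sums and entrywise products of a bounded number of simple matrices are simple.

A simple matrix whose entries are at least a fixed $c_0>0$ has nonnegative rank $O(1)$. To see this, cover the range of $\psi$ by a grid of small cubes, and write each $\psi(S)$ as a convex combination of the corners $w$ of its cube. If the cubes are small enough, then $\varphi(\pi)^{\mathrm T}w\geqslant0$ for all $\pi$ and all corners used. Their number is bounded.

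We identify a function $G$ on $[0,1]$ with the set function $G(p(\cdot))$. If $G$ is an exponential polynomial, then

$$\frac{\Delta_j\Delta_lG(T_{jl})}{p_jp_l}=\int_0^1\!\!\int_0^1G''\bigl(p(X_{jl})+p_j\xi+p_l\eta+p(\{i\in S:i>l\})\bigr)\,d\xi\,d\eta \tag{9}$$

is simple, because $G''(a+b)$ is a finite sum of products of a function of $a$ and a function of $b$. The same holds for first differences divided by $p_j$ or $p_l$.

Put $c=\min(-g'')>0$. The indicator that a given pair is inverted has nonnegative rank at most two. If $D$ is constant, the negative of (9) for $G=g$ is at least $c$. By (8), $F_g$ then has nonnegative rank $O(m^2)$.

In general, fix a small $\varepsilon>0$. Choose a polynomial $P$ such that $\rho=g-P$ satisfies $\rho(0)=0$ and $|\rho'|,|\rho''|\leqslant\varepsilon$ on $[0,1]$. Let $u_i=\rho(s_i+p_i)-\rho(s_i)$, so that $|u_i|\leqslant\varepsilon p_i$. For fixed $\pi$ the set function

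$$H(T)=D(p(T))F_\rho(\pi,T)=(N-DP)(p(T))-D(p(T))\,u(T)$$

vanishes on all initial segments of $\pi$. Applying (8) to $P$ and to $H$ gives

$$F_g(\pi,S)=\sum_{j<l\ \text{inverted}}p_jp_l\,A_{jl},\qquad A_{jl}=-\frac{\Delta_j\Delta_lP(T_{jl})}{p_jp_l}-\frac{\Delta_j\Delta_lH(T_{jl})}{p_jp_l\,D(p(S))}.$$

We have $|F_\rho|\leqslant2\varepsilon$, $|\Delta_iF_\rho|\leqslant2\varepsilon p_i$ and $|\Delta_j\Delta_lF_\rho|\leqslant\varepsilon p_jp_l$. By the product rule for differences, $A_{jl}\geqslant c-C\varepsilon$ for all $(\pi,S)$, where $C$ depends only on $D$. Moreover,

$$\Delta_j\Delta_l(Du)(T)=u(T)\,\Delta_j\Delta_lD(T)+u_j\,\Delta_lD(T\cup\{j\})+u_l\,\Delta_jD(T\cup\{l\}).$$

Since $u(T_{jl})=u(X_{jl})+\sum_{i\in S,\,i>l}u_i$, it follows that

$$A_{jl}=A^0+\sum_{i>l}p_iA^i,$$

where all the matrices $A^0,A^i$ are simple. Here $A^i$ vanishes for $i\notin S$, and otherwise equals $(u_i/p_i)\,\Delta_j\Delta_lD(T_{jl})/(p_jp_lD(p(S)))$. After increasing $C$ we have $|A^i|\leqslant C\varepsilon$.

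Take $\varepsilon$ with $C\varepsilon\leqslant c/16$. Then

$$A_{jl}=\Bigl(A^0-\frac c8\sum_{i>l}p_i\Bigr)+\sum_{i>l}p_i\Bigl(A^i+\frac c8\Bigr),$$

and every bracket is a simple matrix with entries at least $c/16$. So $A_{jl}$ has nonnegative rank $O(m)$, and $F_g$ has nonnegative rank $O(m^3)$. The result follows from [24] and proposition 1. $\square$

## 5. Necessary conditions

For strictly concave $g$, the polytope $B$ has the face lattice of a permutahedron. Arguments that use only this lattice cannot give a lower bound above $O(m\log m)$ (cf. Brugger [5]). We use instead the values of the criterion. If $\mathbf y$ equals $-1$ on $S$ and $0$ elsewhere, then $V(\mathbf y)=-g(p(S))$.

A *relation* among $k$ numbers is a nonzero polynomial with integer coefficients, of degree at most one in each variable, which vanishes at these numbers.

**Proposition 5.** Suppose that $V$ has an LP model with $r$ inequalities, and let

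$$r(m+r+1)\log_2(kr+1)<k. \tag{10}$$

Then for any sets $S_1,\dots,S_k\subseteq I$ there is a relation among the numbers $z_j=g(p(S_j))$.

*Proof.* The set $\{(\mathbf y,z):z\leqslant V(\mathbf y)\}$ has interior points. Therefore all equations of the model can be removed by eliminating auxiliary variables. Next drop auxiliary variables until the columns of the remaining ones are linearly independent. The model becomes

$$\mathbf A\mathbf y+\mathbf bz+\mathbf C\mathbf u\leqq\mathbf d,$$

with $r$ rows. The column $\mathbf b$ is independent of the columns of $\mathbf C$, since otherwise $z$ would be unbounded. So the system has at most $M=r(m+r+1)$ coefficients, which we collect in a vector $\xi$.

For fixed $\mathbf y$, the maximum of $z$ is attained at a basic solution. Take $\mathbf y$ equal to $-1$ on $S_j$ and $0$ elsewhere. Cramer's rule gives $z_j=a_j(\xi)/b_j(\xi)$, where $a_j,b_j$ are integer polynomials of degree at most $r$, and $b_j(\xi)\neq0$. Consider the $2^k$ polynomials

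$$\prod_{j\in T}a_j\prod_{j\notin T}b_j,\qquad T\subseteq\{1,\dots,k\}.$$

They lie in a rational vector space of dimension at most $(kr+1)^M$, which is less than $2^k$ by (10). Hence they satisfy a nontrivial linear equation with integer coefficients. Evaluate it at $\xi$ and divide by $\prod_jb_j(\xi)$. $\square$

Few scenarios can generate a long arithmetic progression of cumulative probabilities. From now on let $m\geqslant17$, and put

$$r_m=\frac{2^{m/2}}{4\sqrt m},\qquad k=2^{m-2}-1 .$$

Then $r_m\geqslant m+1$. For $r\leqslant r_m$, the left side of (10) is at most $2r_m^2\cdot 3m/2=\frac3{16}2^m<k$.

For $j=1,\dots,k$, let $S_j$ consist of scenario $1$ and of those scenarios among $2,\dots,m-1$ that correspond to the nonzero binary digits of $j$. For $\tau,h>0$ with $\tau+kh<1$, take

$$\mathbf p=(\tau,\ h,\ 2h,\ 4h,\ \dots,\ 2^{m-3}h,\ 1-\tau-kh). \tag{11}$$

Then $p(S_j)=\tau+jh$. Thus a model with at most $r_m$ inequalities for (11) gives a relation among

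$$g(\tau+h),\ g(\tau+2h),\ \dots,\ g(\tau+kh). \tag{12}$$

The relation may depend on $(\tau,h)$, but there are only countably many possibilities. This is enough to force analyticity.

**Proposition 6.** Suppose that the numbers (12) satisfy a relation for every admissible pair $(\tau,h)$. Then every open subinterval of $(0,1)$ contains an interval on which $g$ is real analytic.

*Proof.* Consider the open set of pairs for which all points $\tau+jh$ lie in the given subinterval. The pairs satisfying a fixed relation form a relatively closed subset. By Baire's theorem, one relation $P$ holds on a nonempty open subset $U$.

Choose $P$ and $U$ so that $P$ involves as few variables as possible, and let $J$ be the set of their indices. For $j\in J$, the partial derivative $P_j=\partial P/\partial z_j$ is a nonzero polynomial of the same type in fewer variables. Evaluated at (12), it therefore cannot vanish on an open subset of $U$. After shrinking $U$, no $P_j$ vanishes anywhere on $U$. Put $U_j=\{\tau+jh:(\tau,h)\in U\}$.

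We show by induction on $l\geqslant1$ that $g^{(l-1)}$ exists and is locally Lipschitz on every $U_j$, $j\in J$. For $l=1$ this follows from concavity. Assume it for $l$, and differentiate the relation $l$ times with respect to $\tau$. Almost everywhere on $U$ we get

$$\sum_{j\in J}P_j\,g^{(l)}(\tau+jh)=Z(\tau,h).$$

Here $Z$ and the $P_j$ are polynomials in derivatives of $g$ of order less than $l$, so they are locally Lipschitz.

Fix $a\in J$ and $(\tau_0,h_0)\in U$, and use the coordinates $u=\tau+ah$ and $h$. Divide by $P_a$, multiply by a smooth function of $h$ with integral one and small support near $h_0$, and integrate over $h$. In the term with index $j\neq a$, substitute $w=u+(j-a)h$. For almost all $u$ near $\tau_0+ah_0$ the result is

$$g^{(l)}(u)=Z_0(u)+\sum_{j\in J\setminus\{a\}}\int K_j(u,w)\,g^{(l)}(w)\,dw .$$

The functions $Z_0$ and $K_j$ are Lipschitz. The integrals run over fixed compact subsets of the sets $U_j$, on which $g^{(l)}$ is essentially bounded. So the right side is Lipschitz in $u$, which completes the induction. Thus $g$ is infinitely differentiable on each $U_j$.

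Now let $l=|J|$, and apply $\partial_\tau^{\,l-b}\partial_h^{\,b}$ to the relation, for $b=0,\dots,l-1$. This expresses each of the sums

$$\sum_{j\in J}j^{\,b}P_j\,g^{(l)}(\tau+jh)$$

as a polynomial in derivatives of lower order. The Vandermonde matrix $(j^{\,b})$ is invertible, and the $P_j$ do not vanish. Hence every $g^{(l)}(\tau+jh)$ is a rational function, with nonvanishing denominator, of the lower derivatives at the points $\tau+ih$, $i\in J$. For fixed $h$, the functions $\tau\mapsto g(\tau+jh)$ therefore solve an analytic system of ordinary differential equations, and so they are analytic. $\square$

A relation has degree one in each variable. It can thus be solved for its last variable without extracting roots, and this excludes branch points.

**Proposition 7.** Let $g$ be analytic near $\tau\in(0,1)$, and let one relation hold among the numbers (12) for all small $h>0$. Then $g$ extends from a neighborhood of $\tau$ to a meromorphic function on $\mathbb C$.

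*Proof.* Among such relations choose one whose largest variable index $a$ is as small as possible. If $a=1$, then $g$ is constant near $\tau$. Otherwise write the relation as $P_1z_a+P_0$, where $P_0$ and $P_1\neq0$ are polynomials in $z_1,\dots,z_{a-1}$. By the choice of $a$, the polynomial $P_1$ does not vanish identically on (12). Put $G(w)=g(\tau+w)$ and $w=ah$. By the identity theorem, for small complex $w$,

$$G(w)=-\frac{P_0}{P_1}\Bigl(G\bigl(\tfrac1aw\bigr),\,G\bigl(\tfrac2aw\bigr),\,\dots,\,G\bigl(\tfrac{a-1}aw\bigr)\Bigr).$$

If $G$ is meromorphic for $|w|<\varrho$, then the right side is meromorphic for $|w|<\varrho a/(a-1)$, and it extends $G$ to that disc. Repeating this step covers the plane. $\square$

Together these propositions give the following necessary condition.

**Theorem 3.** Let $g$ be a weighting function and let $m\geqslant17$.

(1) Suppose that for every vector of $m$ probabilities $V$ has an LP model with at most $r_m$ inequalities. Then the points at which $g$ is real analytic form a dense open subset of $(0,1)$. On each component of this set, $g$ coincides with a function meromorphic on $\mathbb C$.

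(2) Suppose that $g$ is real analytic on $(0,1)$ and has no meromorphic extension to $\mathbb C$. Then for Lebesgue almost every vector of $m$ probabilities, every LP model of $V$ has more than $r_m$ inequalities.

*Proof.* (1) Propositions 5 and 6 give the density. Let $\tau$ be a point of analyticity, and choose $h_0>0$ so that $[\tau,\tau+kh_0]$ lies in its component. There are countably many relations, so one of them holds for infinitely many $h\in(0,h_0]$. By analyticity it holds for all of these $h$. Proposition 7 gives a meromorphic extension, which agrees with $g$ on the whole component by the identity theorem.

(2) For a fixed relation $P$, the function $\mathbf p\mapsto P(g(p(S_1)),\dots,g(p(S_k)))$ is real analytic on the open simplex. It is not identically zero, since otherwise proposition 7 would apply to the vectors (11). So its zeros form a null set. Outside the countable union of these sets there is no relation, and proposition 5 applies. $\square$

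Integer variables do not help. Suppose that they are allowed, and that $r$ counts all auxiliary variables and all constraints, with an equation counted twice. Fixing the integer variables at optimal values leaves the use of Cramer's rule in proposition 5 unchanged. Hence theorem 3 also holds for mixed integer linear models measured in this way.

## 6. Classical risk measures

A function is *semialgebraic* if its graph is described by finitely many polynomial equations and inequalities. This class contains every function built from finitely many arithmetic operations, roots, minima and maxima. For it our necessary and sufficient conditions coincide.

**Theorem 4.** For a semialgebraic weighting function $g$, exactly one of the following holds.

(1) The function $g$ is piecewise rational, and $V$ has an LP model of size $O(m^2)$ for all $m$ and all probabilities.

(2) The function $g$ is not piecewise rational, and for every $m\geqslant17$ there are probabilities for which every LP model of $V$ has more than $2^{m/2}/(4\sqrt m)$ inequalities.

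*Proof.* The first case is theorem 1. Suppose that for some $m\geqslant17$ all probabilities admit a model with at most $r_m$ inequalities. Apart from finitely many points, $[0,1]$ consists of finitely many intervals on each of which $g$ is analytic and satisfies a nontrivial polynomial equation in $t$ and $g(t)$. By theorem 3, each piece extends to a meromorphic function on $\mathbb C$, which satisfies the same equation. Such a function has finitely many poles and polynomial growth, so it is rational. $\square$

The condition in theorem 3(2) is easy to check. A meromorphic function that is bounded on $(0,1)$ is analytic at $0$ and at $1$. Hence an analytic weighting function has no meromorphic extension if any of its derivatives is unbounded on $(0,1)$. Together with theorems 1 and 2 this gives table 1. There "exponential" means more than $r_m$ inequalities for almost all probabilities, and $\Phi$ is the standard normal distribution function.

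Table 1. Size of exact LP models for unequal probabilities.

| Criterion | $g(t)$ | Size |
|---|---|---|
| Extended Gini, integer $\nu\geqslant2$ | $1-(1-t)^\nu$ | $O(\nu m^2)$ |
| Tail Gini, $0<\beta<1$ | $1-(\max\{0,1-t/\beta\})^2$ | $O(m^2)$ |
| Proportional odds, $\lambda>0$ | $(1+\lambda)t/(1+\lambda t)$ | $O(m^2)$ |
| Exponential spectrum, $\lambda>0$ (also from [2]) | $(1-e^{-\lambda t})/(1-e^{-\lambda})$ | $O(m^2)$ |
| Extended Gini, noninteger $\nu>1$ | $1-(1-t)^\nu$ | exponential |
| Proportional hazard [21], $0<\gamma<1$ | $t^\gamma$ | exponential |
| Wang transform [22], $\lambda>0$ | $\Phi(\Phi^{-1}(t)+\lambda)$ | exponential |
| Logarithmic spectrum | $t-t\ln t$ | exponential |

The last four criteria have models of size $O(m\log m)$ when the probabilities are equal. Almost every perturbation of these probabilities, however small, makes the size exponential.

Proposition 1 carries the results over to dominance constraints, since $g'=-q$ for $g=-\Lambda$.

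**Corollary 1.** If the Lorenz curve of a benchmark is piecewise rational, as it is for any histogram distribution, then $Y$ has a formulation of size $O(m^2)$ for all probabilities. If the benchmark has finite mean and its quantile function is analytic and unbounded on $(0,1)$, as for a normal or lognormal distribution, then for $m\geqslant17$ and almost all probabilities every formulation of $Y$ has more than $r_m-1$ inequalities.

Exponential size also occurs for explicit probabilities with short binary encodings.

**Corollary 2.** Let $g(t)=t^\gamma$ with rational $\gamma\in(0,1)$, and let $p_i=2^{i-1}/(2^m-1)$. Then every LP model of $V$ has $\Omega(2^{m/2}/m)$ inequalities.

*Proof.* Put $N=2^m-1$. Every fraction $j/N$ with $1\leqslant j\leqslant N$ is a sum of the probabilities. Take all primes $j\leqslant N$ not dividing $N$; there are $\Omega(2^m/m)$ of them. Products of the numbers $(j/N)^\gamma$ over distinct sets of these primes have irrational ratios. Positive real radicals of rational numbers with pairwise irrational ratios are linearly independent over $\mathbb Q$ (Mordell [15]). So there is no relation, and (10) must fail when $k$ is the number of these primes. This gives the bound. $\square$

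Exactness is essential in these lower bounds. The construction of section 3 gives approximations whose size is polylogarithmic in the accuracy, as Ben-Tal and Nemirovski [3] did for the second order cone.

**Corollary 3.** Let $g(t)=t^\gamma$ with $0<\gamma<1$, and let $0<\varepsilon<1/2$. For all probabilities there is a criterion $\tilde V$ with an LP model of size $O(m^2\log^2(1/\varepsilon))$ such that $|V(\mathbf y)-\tilde V(\mathbf y)|\leqslant\varepsilon\max_i|y_i|$ for all $\mathbf y$.

*Proof.* We have

$$g(t)=\gamma t+\int_0^1\min\{t,s\}\,c(s)\,ds,\qquad c(s)=\gamma(1-\gamma)s^{\gamma-2}.$$

On each interval $[\beta/2,\beta]$, with $\beta=2^{-i}$ and $0\leqslant i<l$, replace $c$ by its Taylor polynomial of degree $l$ at $\beta$. This is a nonnegative combination of powers of $\beta-s$, and its relative error is $O(l2^{-l})$. On $(0,2^{-l})$ replace $c$ by zero.

The resulting weighting function $\tilde g$ satisfies $0\leqslant g-\tilde g\leqslant2^{-\gamma l}+O(l2^{-l})$. This is at most $\varepsilon/3$ for some $l=O(\log(1/\varepsilon))$. Summation by parts gives the error bound for the criteria. By (7), the interval $[0,1]$ is covered by $l+1$ windows of order $O(l)$ for $\tilde g$, and proposition 2 applies. $\square$

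## 7. Conclusions and further research

For equal probabilities the choice of ordered weights has no bearing on LP computability. For unequal probabilities it is decisive. All piecewise rational weighting functions share one pairwise formulation, whose size has the same order as that of the mean–Gini model. Among semialgebraic functions they are the only ones with exact models of subexponential size for all probabilities. For an arbitrary weighting function, such models require meromorphic continuation of its analytic pieces.

The classification of transcendental functions is not complete. For example, our results do not decide the entire function $g(t)=e^{-1}-e^{-(1+t)^2}$. We also do not know whether theorem 2 holds with size $O(m^2)$ for every denominator, or for functions assembled from several exponential pieces.

The formulation (4)–(6) has not been tested computationally. It would be useful to compare it with cutting plane methods and with piecewise linear approximations on portfolio data.
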